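\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=black,linkcolor=black,citecolor=black]{hyperref}
\usepackage[capitalize]{cleveref}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\wps}{\mathsf{WPS}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Recourse of Weighted EF1 and PO Chore Allocations:\\ Three Types of Agents versus Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\renewcommand{\arraystretch}{1.2}
\maketitle

\begin{abstract}
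We ask how much a fair and efficient allocation of $m$ indivisible chores must change when one chore is added or removed. Agents have weights and additive disutilities. We require weighted envy-freeness up to one chore (wEF1) and fractional Pareto-optimality (fPO). The answer changes sharply between three and four types of agents.
\begin{itemize}[leftmargin=*]
\item For three types of agents with disutilities in $[1,\rho]$, we give a polynomial-time rule that reassigns $O(q)$ chores per update, where $q$ is the number of chore types, and $O(1)$ chores when there are exactly three agents. The constants depend only on $\rho$ and the weights. In particular, the recourse is independent of $m$ for bounded positive integer disutilities.
\item For four agents with equal weights, two types of chores and disutilities in $\{1,4,5\}$, a single insertion can force $\Omega(m)$ reassignments. This holds even for EF1 and PO, and even if all insertions are known in advance.
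\end{itemize}
The upper bound rests on a result for divisible chores: for three types of agents with strictly positive disutilities, there is a weighted envy-free and efficient rule whose disutility profile is continuous in the instance. Bogomolnaia, Moulin, Sandomirskiy and Yanovskaya ruled out such a rule for four or more agents. We also show that positivity cannot be dropped, which settles the three-agent case.
\end{abstract}

\section{Introduction}

Two standard goals in dividing indivisible chores are envy-freeness up to one chore (EF1) and Pareto-optimality (PO). When agents have unequal weights, EF1 is replaced by its weighted version, wEF1 \cite{CISZ,WZZ}. The compatibility of these goals was first established for structured instances. Garg, Murhekar and Qin \cite{GMQ} gave polynomial-time algorithms for wEF1 and fractional Pareto-optimality (fPO) with three types of agents, and with two types of chores; the latter extends \cite{ALRS}. Mahara \cite{Mah} then proved that wEF1 and fPO allocations exist for all additive instances, and Shah \cite{Shah} showed that finding one is PPAD-complete. As far as existence is concerned, the number three is therefore not special.

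The analysis in \cite{GMQ} suggests a different question. Its main tool describes what happens to a group of identical agents, served by a weighted picking sequence, when the group gains or loses one chore: each member's burden barely moves. This is a useful property in its own right, since workloads change and reassigning work is costly. Does it survive when there are several types and the allocation must also be efficient? That is, \emph{for how many types of agents can a wEF1 and fPO allocation be maintained with a bounded number of reassignments per update?}

Reassignments have mainly been studied for EF1 alone. He et al.\ \cite{HPPZ} and Yang \cite{Yang} count the adjustments needed as goods arrive, and Mutzari et al.\ \cite{MAK} repair round-robin allocations after a good is added or lost. Konev et al.\ \cite{KPKP} show that after a small change in one value, an EF1 and fPO allocation of goods can be far from every EF1 allocation. For chores, Huang and Teh \cite{HT} maintain EF1 while restricting the direction of reassignments, but not their number. We know of no earlier bound independent of $m$ for maintaining EF1 together with PO for chores with heterogeneous agents.

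For divisible chores, the corresponding property is continuity. Bogomolnaia et al.\ \cite{BMSYa,BMSYb} showed that competitive equilibria with equal incomes admit no continuous selection. They also showed that with at least four agents and two chores, no efficient and envy-free rule has a continuous disutility profile \cite[Theorem 2]{BMSYa}. With two agents the egalitarian rule has all three properties. Their theorem does not cover three agents, and to our knowledge that case has remained unresolved.

\begin{table}[t]
\centering
\begin{tabular}{|c||c|c|}\hline
Instance & Divisible: continuous wEF + fPO & Indivisible: recourse of wEF1 + fPO\\\hline\hline
Three agents & yes (\cref{thm:cont}) & $O(1)$ (\cref{thm:rec})\\\hline
Three agent types & yes (\cref{thm:cont}) & $O(q)$ (\cref{thm:rec})\\\hline
Four agents & no \cite{BMSYa,BMSYb} & $\Omega(m)$ with $q=2$ (\cref{thm:four})\\\hline
\end{tabular}
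\caption{Stability of fair and efficient chore allocations. Disutilities are strictly positive. In the last column they lie in $[1,\rho]$, there are $q$ chore types, and constants depend on $\rho$ and the weights.}\label{tab:results}
\end{table}

\subsection{Our Contributions}
We show that three types is the threshold in both settings (\cref{tab:results}).
\begin{itemize}[leftmargin=*]
\item For divisible chores, three agent types and strictly positive disutilities, there is a weighted envy-free and fPO rule whose disutility profile is locally Lipschitz (\cref{thm:cont}). If zero disutilities are admitted, no continuous rule exists for three agents (\cref{ex:zero}).
\item For indivisible chores, three agent types and disutilities in $[1,\rho]$, there is a polynomial-time wEF1 and fPO rule with recourse $O(q)$, where $q$ is the number of chore types. For three agents the recourse is $O(1)$ regardless of $q$ (\cref{thm:rec}). The constants depend on $\rho$ and the weights, and some dependence on $\rho$ is necessary (\cref{ex:rho}).
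\item For four agents and two chore types, maintaining EF1 and PO requires recourse $\Omega(m)$ in the worst case (\cref{thm:four}).
\end{itemize}

\paragraph{Significance.} Our rule has no memory: its output depends only on the current set of chores. The lower bound, in contrast, applies to algorithms that know both the past and the future, and it tolerates envy linear in $m$. The results separate the two classes of \cite{GMQ}. With bounded positive integer disutilities, three agent types always allow constant recourse, while two chore types do not. The separation is delicate: changing one entry of our four-agent instance from $5$ to $4$ merges two types and brings the recourse from linear to constant.

\paragraph{Techniques.} Fair and efficient allocations are usually certified by nearly equal earnings in a market \cite{BKV,GMQ,Mah}. Since equal-income equilibria jump, we use a different certificate. For each type $h$ we give a condition that prevents envy towards $h$ and involves only the loads of the \emph{other two} types. Making all three conditions tight gives a cycle of three decreasing maps. An odd cycle of decreasing maps has exactly one fixed point, and this point moves continuously with the instance. A market argument then shows that its loads are attainable.

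For indivisible chores, rounding this point would give only approximate wEF1. We instead perturb the three equations by a bounded amount and apply Kakutani's theorem, obtaining an exactly wEF1 allocation nearby. Combining a fixed point with rounding on a forest follows Mahara \cite{Mah}, and interpolating ``up to one item'' values is in the spirit of the virtual valuations of Bil\`o et al.\ \cite{Bilo}. The picking-sequence lemma of \cite{GMQ} lets us treat each type as a single agent. Our lower bound is a discrete and quantitative adaptation of the two-chore construction of \cite{BMSYa,BMSYb}.

\section{Preliminaries}
There is a set $N=[n]$ of agents and a set $M=[m]$ of chores. Agent $a$ has a weight $w_a>0$ and an additive disutility function $d_a$. We normalize $\sum_a w_a=1$ and let $w=\min_a w_a$. Except in \cref{ex:zero}, all disutilities are strictly positive. An instance is \emph{$\rho$-bounded} if they all lie in $[1,\rho]$; every instance is $\rho$-bounded for some $\rho$ after scaling. The notation $O(\cdot)$ hides factors polynomial in $\rho$ and $1/w$ (note that $n\le 1/w$), and $\|\cdot\|$ is the maximum norm.

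In a \emph{three-agent-type} instance, $N$ is partitioned into nonempty groups $N_1,N_2,N_3$, and all agents in $N_g$ have the same disutility function, written $d_g$. The three functions need not be distinct, so this covers every instance with $n\ge3$ and at most three types. Let $W_g=\sum_{a\in N_g}w_a$ and $D_g=d_g(M)$. We use $a,b$ for agents and $g,h,i,k$ for groups. The \emph{type} of a chore is its vector of disutilities. We index the chores in lexicographic order of their types, so that copies are consecutive.

\paragraph{Fairness and efficiency notions.} Let $d_a^-(S)$ be the disutility of $S$ after removing its costliest chore for $a$, with $d_a^-(\emptyset)=0$. An allocation $\z$ is:
\begin{enumerate}[leftmargin=*]
\item \emph{weighted envy-free} (wEF) if $d_a(\z_a)/w_a\le d_a(\z_b)/w_b$ for all $a,b$;
\item \emph{wEF1} if it is integral and $d_a^-(\z_a)/w_a\le d_a(\z_b)/w_b$ for all $a,b$ (\emph{EF1} for equal weights);
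\item \emph{PO} (resp.\ \emph{fPO}) if no integral (resp.\ fractional) allocation lowers some agent's disutility without raising another's.
\end{enumerate}

\paragraph{Recourse.} Let $z_{a,t}$ be the number of chores of type $t$ that agent $a$ holds in $\z$. The \emph{distance} between integral allocations $\z,\z'$, possibly of different sets of chores, is $\sum_{a,t}|z_{a,t}-z'_{a,t}|$. Copies are interchangeable, so up to a factor of two this is the number of chores that must be inserted, deleted or reassigned to pass from $\z$ to $\z'$. The \emph{recourse} of an update is the distance between the allocations before and after it.

\paragraph{Group allocations.} A \emph{group allocation} $\x=(\x_1,\x_2,\x_3)$ divides the chores fractionally among the three groups. We write $X=(X_1,X_2,X_3)$ when it is integral. Its \emph{load vector} $y(\x)$ has entries $y_g(\x)=d_g(\x_g)/W_g$. For $\beta,v\in\R^3$ put
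\[
\ip{\beta}{v}=\sum_g\beta_gW_gv_g,\qquad P(\beta)=\sum_{j\in M}\min_g\beta_gd_g(j).
\]
A vector $\beta>0$ \emph{supports} $\x$ if every chore $j$ is held only by groups minimizing $\beta_gd_g(j)$. We always have $P(\beta)\le\ip{\beta}{y(\x)}$, with equality exactly when $\beta$ supports $\x$. A supported allocation minimizes a positively weighted sum of disutilities. It is therefore fPO however each $\x_g$ is divided within $N_g$.

For $M\ne\emptyset$ and $v>0$, let $\tau(v)$ be the least $t$ such that $y(\x)\le tv$ for some $\x$.

\begin{lemma}\label{lem:tau}
In a $\rho$-bounded instance, $\tau(v)=\max_{\beta\in[1,\rho]^3}P(\beta)/\ip{\beta}{v}$. If $\beta$ attains this maximum and $y(\x)\le\tau(v)v$, then $y(\x)=\tau(v)v$ and $\beta$ supports $\x$.
\end{lemma}
\begin{proof}
By the minimax theorem, $\tau(v)$ is the maximum of $P(\beta)/\ip{\beta}{v}$ over nonzero $\beta\ge0$. A maximizer has $P(\beta)>0$, so $\beta>0$. If $y(\x)\le\tau(v)v$, then $P(\beta)\le\ip{\beta}{y(\x)}\le\tau(v)\ip{\beta}{v}=P(\beta)$, and the two equalities give the second claim. In particular each group $g$ holds part of some chore $j$, so $\beta_g\le\beta_gd_g(j)\le\beta_hd_h(j)\le\rho\beta_h$ for all $h$. Hence $\beta$ can be scaled into $[1,\rho]^3$.
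\end{proof}

\paragraph{Weighted picking sequence.} The procedure $\wps(N_g,S)$ goes through $S$ in non-increasing order of $d_g$, taking larger indices first among ties. It gives each chore to the agent $a\in N_g$ minimizing $s_a/w_a$, where $s_a$ is the number of chores she has so far; ties go to the smaller index. For $\z=\wps(N_g,S)$ let
\[
\lo_g(S)=\max_{a\in N_g}\frac{d_g^-(\z_a)}{w_a},\qquad \hi_g(S)=\min_{a\in N_g}\frac{d_g(\z_a)}{w_a}.
\]

\begin{lemma}[{\cite[Lemma 3]{GMQ}}]\label{lem:wps}
For $j\notin S$ we have $\lo_g(S)\le\lo_g(S\cup j)\le\hi_g(S)$. In particular, $\lo_g(S)\le\hi_g(S)$ for every $S$.
\end{lemma}

\begin{lemma}\label{lem:prop}
If $S$ contains $r$ chores of some type, then $\wps(N_g,S)$ gives agent $a$ between $rw_a/W_g-n$ and $rw_a/W_g+n$ of them.
\end{lemma}
\begin{proof}
After any number $s$ of picks, $(s_a-1)/w_a\le s_b/w_b$ for all $a,b\in N_g$, as is seen by considering the last pick of $a$. Averaging over $b$ gives $s_a-sw_a/W_g\le1$. These differences sum to zero over $N_g$, so each lies in $[1-n,1]$. The chores of one type occupy an interval of picks, and we subtract the bounds at its two ends.
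\end{proof}

\section{A Continuous Rule for Divisible Chores}\label{sec:cont}
As in \cite{BMSYa}, continuity refers to the profile of disutilities that a rule gives to the agents.

\begin{theorem}\label{thm:cont}
Fix three groups, the weights, and $m\ge1$. There is a locally Lipschitz map $d\mapsto\hat v(d)\in\R^3_{>0}$ on strictly positive disutility profiles such that some wEF and fPO fractional allocation gives each agent $a\in N_g$ disutility $w_a\hat v_g(d)$. The vector and the allocation can be computed in polynomial time. Multiplying $d_g$ by a constant multiplies $\hat v_g$ by that constant and leaves the other coordinates unchanged.
\end{theorem}

\subsection{Rule Description}
Assume that the instance is $\rho$-bounded. For groups $i\ne k$ and $t\in\R$, define
\[
\varphi_{ik}(t)=\max_{r\in[1/\rho,\rho]}\Big(\sum_{j\in M}\min\{d_i(j),r\,d_k(j)\}-rt\Big).
\]
This function is convex and piecewise linear, with slopes in $[-\rho,-1/\rho]$. It satisfies $\varphi_{ik}(0)=D_i$ and $\varphi_{ik}(D_k)=0$. On $[0,D_k]$ it is the two-agent Pareto frontier: by LP duality, $\varphi_{ik}(t)$ is the least $d_i$-disutility of what remains after $k$ takes a fractional bundle of $d_k$-disutility at most $t$. (For such $t$, the maximum over all $r\ge0$ is attained in $[1/\rho,\rho]$.)

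For $\{i,h,k\}=\{1,2,3\}$ and $v\in\R^3$, define
\[
e_{ih}(v)=(W_i+W_h)v_i-\varphi_{ik}(W_kv_k),\qquad A_h(v)=\max\{e_{ih}(v),e_{kh}(v)\}.
\]
We will see that $e_{ih}$ bounds the envy of $i$ towards $h$. The key feature of $A_h$ is that it does not depend on $v_h$. It increases in each of the other two coordinates, at a rate between $w/\rho$ and $\rho$. The rule is \cref{alg:cont}.

\begin{algorithm}[t]
\caption{Continuous wEF+fPO rule for three agent types}\label{alg:cont}
\begin{algorithmic}[1]
\State $v^*\gets$ the solution of $A_1(v)=A_2(v)=A_3(v)=0$
\State $\hat v\gets\tau(v^*)\,v^*$
\State $\x\gets$ a group allocation with $y(\x)=\hat v$
\State \Return the allocation that gives $(w_a/W_g)\,\x_g$ to each $a\in N_g$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of \cref{alg:cont}}
We first show that $v^*$ is well defined. Let $A=(A_1,A_2,A_3)$ and $\kappa=w^2/\rho^3$.

\begin{lemma}\label{lem:odd}
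The map $A:\R^3\to\R^3$ is a bijection, and $\|A(v')-A(v)\|\ge\kappa\|v'-v\|$ for all $v,v'$.
\end{lemma}
\begin{proof}
Fix $c\in\R^3$. The equation $A_3=c_3$ defines $v_2$ as a continuous decreasing function of $v_1\in\R$. Likewise $A_1=c_1$ defines $v_3$ from $v_2$, and $A_2=c_2$ defines $v_1$ from $v_3$. The composition of these three functions is continuous and decreasing, so it has a fixed point. Thus $A$ is onto.

Let $\Delta=v'-v\neq0$. By symmetry assume $\Delta_1=\|\Delta\|$, and put $\theta=w/(2\rho^2)$. If $\Delta_2\ge-\theta\Delta_1$, then $A_3$ increases by at least $(w/\rho-\rho\theta)\Delta_1\ge\kappa\Delta_1$. If $\Delta_3\ge-\theta\Delta_1$, the same holds for $A_2$. Otherwise $A_1$ decreases by at least $2(w/\rho)\theta\Delta_1=\kappa\Delta_1$.
\end{proof}

Next we place $e_{ih}$ between true envy and a difference of earnings.

\begin{lemma}\label{lem:sandwich}
Let $i\ne h$.
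\begin{enumerate}[label=(\roman*)]
\item For every group allocation $\x$ with load vector $y$, we have $W_hy_i-d_i(\x_h)\le e_{ih}(y)$.
\item For all $v\in\R^3$ and $\beta\in[1,\rho]^3$, we have $\beta_ie_{ih}(v)\le W_h(\beta_iv_i-\beta_hv_h)+\ip{\beta}{v}-P(\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k$ be the third group. For every $r$ we have $d_i(\x_i)+d_i(\x_h)+r\,d_k(\x_k)\ge\sum_j\min\{d_i(j),r\,d_k(j)\}$. Hence $W_iy_i+d_i(\x_h)\ge\varphi_{ik}(W_ky_k)$, which is (i). Taking $r=\beta_k/\beta_i$ in the definition of $\varphi_{ik}$ gives $\beta_i\varphi_{ik}(W_kv_k)\ge P(\beta)-\beta_kW_kv_k$, which is (ii).
\end{proof}

By (i), every group allocation whose loads are at most $v^*$ is free of envy between groups. The next lemma shows that such allocations exist.

\begin{lemma}\label{lem:feasible}
We have $v^*>0$ and $\tau(v^*)\le1$.
\end{lemma}
\begin{proof}
Write $v=v^*$ and suppose that, say, $v_3\le0$. Since $A_2(v)=0$, either $e_{12}(v)=0$ or $e_{32}(v)=0$. In the first case $(W_1+W_2)v_1=\varphi_{13}(W_3v_3)\ge D_1$. In the second case $\varphi_{31}(W_1v_1)\le0$, so $W_1v_1\ge D_1$. Either way $(W_1+W_2)v_1\ge D_1$, and symmetrically $(W_1+W_2)v_2\ge D_2$. With $s=W_2/(W_1+W_2)$, monotonicity and convexity give
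\[
\varphi_{12}(W_2v_2)\le\varphi_{12}(sD_2)\le(1-s)D_1\le W_1v_1 .
\]
Thus $e_{13}(v)\ge W_3v_1>0$, contradicting $A_3(v)=0$. So $v>0$.

Now let $\beta$ attain the maximum in \cref{lem:tau}, and let $h$ maximize $\beta_hv_h$. Some $i\ne h$ has $e_{ih}(v)=0$. \cref{lem:sandwich}(ii) then gives $0\le\ip{\beta}{v}-P(\beta)=(1-\tau(v))\ip{\beta}{v}$.
\end{proof}

Call two $\rho$-bounded instances with the same groups and weights \emph{$\delta$-close} if their functions $P$ differ by at most $\delta$ on $[1,\rho]^3$, and their functions $\varphi_{ik}$ differ by at most $\delta$ on $\R$. Changing the disutilities by $\eta$ in total gives $\rho\eta$-close instances. Adding a chore gives $\rho^2$-close instances.

\begin{lemma}\label{lem:lip}
Consider two $\delta$-close instances with nonempty sets of chores, and mark the second by primes.
\begin{enumerate}[label=(\roman*)]
\item If $v,v'>0$, $\tau(v)\le1$ and $\tau'(v')\le1$, then $\|\tau(v)v-\tau'(v')v'\|\le(1+\rho/w)\|v-v'\|+\delta/w$.
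\item $\|\hat v-\hat v'\|=O(\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $\tau,\tau'$ for the two numbers, and assume $\tau\le\tau'$ by symmetry. Let $\beta$ attain $\tau'$ in \cref{lem:tau}. Then
\[
\tau'\ip{\beta}{v'}=P'(\beta)\le\tau\ip{\beta}{v}+\delta\le\tau\ip{\beta}{v'}+\rho\|v-v'\|+\delta .
\]
Since $\ip{\beta}{v'}\ge w\|v'\|$, we get $(\tau'-\tau)\|v'\|\le(\rho\|v-v'\|+\delta)/w$. The triangle inequality finishes the proof.

(ii) The maps $A$ and $A'$ differ by at most $\delta$, so by \cref{lem:odd} their zeros differ by at most $\delta/\kappa$. Now apply (i), using \cref{lem:feasible}.
\end{proof}

\begin{proof}[Proof of \cref{thm:cont}]
By \cref{lem:tau}, the group allocation $\x$ in \cref{alg:cont} exists and is supported, so the output is fPO. By \cref{lem:feasible}, $\hat v\le v^*$, so $e_{ih}(\hat v)\le A_h(v^*)=0$. \cref{lem:sandwich}(i) gives $d_i(\x_i)/W_i\le d_i(\x_h)/W_h$ for all $i,h$. Since each group's bundle is split in proportion to the weights, the output is wEF.

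From $e_{ih}(v^*)\le0$ and $v^*>0$ we get $\varphi_{ik}(W_kv_k^*)>0$, and hence $0<W_kv^*_k<D_k$. So $v^*$ is the unique solution of the three equations in the range where the $\varphi_{ik}$ are the two-agent frontiers. This description does not involve $\rho$. It also shows that rescaling $d_g$ rescales $v^*_g$, and hence $\hat v_g$, accordingly. Thus $\hat v$ is defined on all positive profiles, and \cref{lem:lip}(ii) shows that it is locally Lipschitz.

Each $\varphi_{ik}$ has $O(m)$ linear pieces, found by sorting the ratios $d_i(j)/d_k(j)$. The three monotone functions in the proof of \cref{lem:odd}, and their composition, also have $O(m)$ pieces. So $v^*$ can be computed exactly in polynomial time. One linear program then gives $\tau(v^*)$ and $\x$.
\end{proof}

We record one consequence. Some group $h$ holds at least $W_hm$ chores in $\x$, so $\hat v_h\ge m$. As $h$ envies no group $g$, we have $d_h(\x_g)/W_g\ge m$ for all $g$. Therefore
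\begin{equation}\label{eq:large}
v^*_g\ge\hat v_g\ge m/\rho\qquad\text{for all }g.
\end{equation}

\section{wEF1+fPO with Bounded Recourse for Three Agent Types}\label{sec:rec}

\begin{theorem}\label{thm:rec}
Fix three groups and the weights. There is a polynomial-time rule that assigns a wEF1 and fPO allocation to every finite set of chores with positive disutilities, and has the following property. If $M\cup j$ is $\rho$-bounded and has at most $q$ chore types, then the allocations assigned to $M$ and $M\cup j$ are at distance $O(q)$. If $n=3$, they are at distance $O(1)$. The hidden constants are polynomial in $\rho$ and $1/w$.
\end{theorem}

For disutilities in $\{1,\dots,\rho\}$ we have $q\le\rho^3$, so the recourse is independent of $m$ for any number of agents. Throughout this section, $Q=1$ if $n=3$ and $Q=q$ otherwise.

\subsection{Algorithm Description}
Two fPO allocations with the same loads can differ in many chores when there are ties. We therefore break ties consistently.

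A \emph{trading cycle} consists of $r\in\{2,3\}$ distinct groups $g_1,\dots,g_r$ and distinct chores $j_1,\dots,j_r$, where $g_s$ passes $j_s$ to $g_{s+1}$ and subscripts are cyclic. It is \emph{available} in $X$ if $j_s\in X_{g_s}$ for all $s$. Its \emph{signature} is $(c,c_3,c_2)$, where
\[
c=\sum_s\log\frac{d_{g_{s+1}}(j_s)}{d_{g_s}(j_s)},
\]
and $c_g$ is the index of the chore that $g$ receives minus the index of the chore that $g$ passes on. We set $c_g=0$ if $g$ is not on the cycle. Every cycle contains group $2$ or group $3$, so no signature is zero. The lexicographic sign of a signature depends on the indices only through their relative order.

\begin{definition}
An integral group allocation $X$ is \emph{canonical} if every trading cycle available in $X$ has a lexicographically positive signature. The \emph{refinement} of $X$ is the allocation $\bigcup_g\wps(N_g,X_g)$.
\end{definition}

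\cref{alg:rec} returns the wEF1 refinement of a canonical allocation whose loads are closest to $\hat v$. Its fallback is the polynomial-time wEF1 and fPO algorithm for three agent types of \cite[Theorem 1]{GMQ}. We will see that the fallback can be reached only when $m=O(Q)$.

\begin{algorithm}[t]
\caption{wEF1+fPO with bounded recourse for three agent types}\label{alg:rec}
\begin{algorithmic}[1]
\If{$M=\emptyset$} \Return the empty allocation \EndIf
\State Compute $\hat v$ by \cref{alg:cont}
\State $\mathcal C\gets$ the canonical allocations whose refinement is wEF1
\If{$\mathcal C=\emptyset$} \Return the output of the algorithm of \cite{GMQ} \EndIf
\State $X\gets$ a member of $\mathcal C$ minimizing $\|y(X)-\hat v\|$, with ties broken by $(|X_1|,|X_2|)$
\State \Return the refinement of $X$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of \cref{alg:rec}: Overview}
The first lemma says that canonical allocations are efficient, few, and determined stably by their loads.

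\begin{lemma}\label{lem:canon}
\begin{enumerate}[label=(\roman*)]
\item Every canonical allocation is supported by some $\beta>0$.
\item In a $\rho$-bounded instance, two canonical allocations $X,Y$ of $M$ differ in at most $2\|y(X)-y(Y)\|$ chores.
\item There is exactly one canonical allocation for each vector of sizes $(|X_1|,|X_2|,|X_3|)$, and it can be found in polynomial time.
\end{enumerate}
\end{lemma}

The second lemma is the main step. It finds an exactly wEF1 allocation near the continuous rule.

\begin{lemma}\label{lem:local}
There is a constant $C=O(1)$ such that every $\rho$-bounded instance with at most $q$ chore types and $m>CQ$ has a canonical allocation $X$ whose refinement is wEF1 and which satisfies $\|y(X)-\hat v\|\le CQ$.
\end{lemma}

\begin{proof}[Proof of \cref{thm:rec}]
By \cref{lem:canon}(i) and (iii), \cref{alg:rec} runs in polynomial time and returns a wEF1 and fPO allocation. If $|M|\le CQ$, the distance is at most $2|M|+1=O(Q)$. Otherwise, let $X$ and $X'$ be the canonical allocations chosen for $M$ and $M\cup j$. By \cref{lem:local} and \cref{lem:lip}(ii), $\|y(X)-y(X')\|=O(Q)$.

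Deleting $j$ from $X'$ leaves a canonical allocation of $M$ and changes the loads by at most $\rho/w$. By \cref{lem:canon}(ii), only $T=O(Q)$ chores of $M$ change group. If $n=3$, the distance is at most $2T+1$. In general, \cref{lem:prop} shows that in both refinements each count $z_{a,t}$ is within $n$ of the agent's proportional share of her group's chores of type $t$. So the distance is at most $2T+1+2n^2q=O(q)$.
\end{proof}

\subsection{Analysis of \cref{alg:rec}: Proofs}

\begin{proof}[Proof of \cref{lem:canon}]
(i) For $X_i\neq\emptyset$ and $h\neq i$, give the arc $i\to h$ the length $\min_{j\in X_i}\log(d_h(j)/d_i(j))$. No cycle has negative length. So there is $\beta>0$ such that $\log\beta_i-\log\beta_h$ is at most the length of each arc $i\to h$. This $\beta$ supports $X$.

(ii) Draw an arc $i\to h$ if $i\ne h$ and $X_i\cap Y_h\ne\emptyset$. A directed cycle would give a trading cycle available in $X$ whose reverse is available in $Y$. Their signatures are opposite, which is impossible. So the groups can be ordered as $i,k,h$ with all arcs going forward. Group $i$ only loses chores, group $h$ only gains chores, and every moved chore leaves $i$ or enters $h$. Disutilities are at least $1$, so the number of moved chores is at most $|d_i(X_i)-d_i(Y_i)|+|d_h(X_h)-d_h(Y_h)|\le2\|y(X)-y(Y)\|$.

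(iii) If $X\neq Y$, the acyclic digraph in (ii) has a group that loses chores and gains none, so the sizes differ. For existence, lexicographically minimize
\[
\Big(\prod_g\prod_{j\in X_g}d_g(j),\ \sum_{j\in X_3}j,\ \sum_{j\in X_2}j\Big)
\]
over allocations with the given sizes. A minimizer has no available cycle of negative signature, so it is canonical. This is an assignment problem, which shortest augmenting paths solve in polynomial time when products are compared exactly.
\end{proof}

\begin{proof}[Proof of \cref{lem:local}]
We remove ties, define a continuous level for each group that can be rounded exactly, and then find suitable levels by a fixed point argument.

\paragraph{Step 1: Removing ties.} For $\varepsilon>0$ let $d_1^\varepsilon=d_1$, $d_2^\varepsilon(j)=\exp(\varepsilon^2j)\,d_2(j)$ and $d_3^\varepsilon(j)=\exp(\varepsilon j)\,d_3(j)$. Under $d^\varepsilon$, a trading cycle with signature $(c,c_3,c_2)$ has logarithmic cost $c+\varepsilon c_3+\varepsilon^2c_2$. For all small $\varepsilon$, the following statements hold.
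\begin{itemize}[leftmargin=*]
\item No trading cycle has logarithmic cost zero under $d^\varepsilon$.
\item An integral allocation supported under $d^\varepsilon$ is canonical for $d$, since all its available cycles have nonnegative logarithmic cost under $d^\varepsilon$.
\item The instance $d^\varepsilon$ is $2\rho$-bounded, and $\wps$ gives the same allocations under $d^\varepsilon$ as under $d$.
\item For all groups $i,g$, all $S\subseteq M$ and all $a\in N_g$, the allocation $\z=\wps(N_g,S)$ satisfies
\begin{equation}\label{eq:gamma}
\big|d_i^\varepsilon(\z_a)/w_a-d_i^\varepsilon(S)/W_g\big|\le\Gamma .
\end{equation}
Here $\Gamma=0$ if $n=3$, and otherwise $\Gamma=nq\rho/w+1$ by \cref{lem:prop}.
\end{itemize}
It suffices to find, for each small $\varepsilon$, a supported $X$ in the instance $d^\varepsilon$ whose refinement is wEF1 and whose loads are within $O(Q)$ of $\hat v(d^\varepsilon)$. Indeed, some $X$ recurs along a sequence $\varepsilon\to0$, the wEF1 inequalities pass to the limit, and $\hat v$ is continuous. From now on we write $d$ for $d^\varepsilon$ and $\rho$ for $2\rho$. Put
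\[
K=\Gamma+6\rho^2/w=O(Q),
\]
and take $C$ large enough that $m>\rho K/\kappa$.

\paragraph{Step 2: Levels and rounding.} For a group allocation $\x$, define the \emph{level} of group $g$ by
\[
\ell_g(\x)=3\int_0^{1/3}\lo_g\big(\{j:x_{gj}>s\}\big)\,ds .
\]
This is continuous in $\x$. Now let $\x$ be supported, and let $U_g=\{j:x_{gj}>0\}$. The bipartite graph joining each $g$ to $U_g$ is a forest, since a cycle in it would be a trading cycle of logarithmic cost zero. So at most two chores are split. If there are two, then one group shares both, and each other group shares exactly one.

For every $S$ we have $\lo_g(S)\le\hi_g(S)\le d_g(S)/W_g\le\lo_g(S)+\rho/w$. Each set in the integral differs from $\x_g$ only on split chores. Hence
\begin{equation}\label{eq:level}
|\ell_g(\x)-y_g(\x)|\le3\rho/w .
\end{equation}
We claim that there is an integral group allocation $X$ with
\begin{equation}\label{eq:round}
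X_g\subseteq U_g\quad\text{and}\quad\lo_g(X_g)\le\ell_g(\x)\le\hi_g(X_g)\qquad\text{for all }g.
\end{equation}
Give each chore to a group that holds at least a third of it. Since $\lo_g$ is monotone by \cref{lem:wps}, we have $\lo_g(X_g)\le\ell_g(\x)\le\lo_g(U_g)$. If $|U_g\setminus X_g|\le1$, then also $\lo_g(U_g)\le\hi_g(X_g)$ by \cref{lem:wps}. So \eqref{eq:round} can fail only for a group $g$ that shares two chores, received neither, and has $\ell_g(\x)>\hi_g(X_g)$. In that case move one of the two chores, $j$, to $g$. \cref{lem:wps} gives
\[
\lo_g(X_g\cup j)\le\hi_g(X_g)<\ell_g(\x)\le\lo_g(U_g)\le\hi_g(X_g\cup j).
\]
The group that lost $j$ shares no other chore, so it still satisfies \eqref{eq:round}. This proves the claim.

\paragraph{Step 3: The fixed point.} For $\beta\in[1,\rho]^3$ and any group allocation $\x$, write $y=y(\x)$ and $\ell=\ell(\x)$, and define
\[
f_{ih}(\beta,\x)=\min\Big\{e_{ih}(y)+K,\ \ W_h\Big(\ell_i-\frac{\beta_h}{\beta_i}\ell_h\Big)\Big\},\qquad F_h(\beta,\x)=\max_{i\ne h}f_{ih}(\beta,\x).
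\]
The two terms are two different reasons why $i$ may not envy $h$. Either the true envy has enough slack to survive rounding, or the levels compare correctly in the market. Let $E_h(\beta,\x)$ be $F_h(\beta,\x)-A_h(y)$ truncated to $[-K,K]$.

Let $V=\{v:\|v-v^*\|\le K/\kappa\}$. All vectors in $V$ are positive, by \eqref{eq:large}. For $v\in V$ put
\[
\mathcal B(v)=\{\beta\in[1,\rho]^3:P(\beta)\ge\tau(v)\ip{\beta}{v}\},\qquad \mathcal X(v)=\{\x:y(\x)\le\tau(v)v\}.
\]
These sets are nonempty by \cref{lem:tau}, and convex since $P$ is concave and $y$ is linear. They have closed graphs since $\tau$ is continuous. By \cref{lem:odd}, $A^{-1}(-E(\beta,\x))$ is continuous in $(\beta,\x)$ and lies in $V$. Kakutani's theorem therefore gives a fixed point $(v,\beta,\x)$ of
\[
(v,\beta,\x)\ \longmapsto\ \{A^{-1}(-E(\beta,\x))\}\times\mathcal B(v)\times\mathcal X(v).
\]
By \cref{lem:tau}, $y=\tau(v)v$ and $\beta$ supports $\x$, so $\ip{\beta}{y}=P(\beta)$. \cref{lem:sandwich}(ii) and \eqref{eq:level} give
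\[
e_{ih}(y)\le W_h\Big(y_i-\frac{\beta_h}{\beta_i}y_h\Big)\le W_h\Big(\ell_i-\frac{\beta_h}{\beta_i}\ell_h\Big)+K .
\]
Hence $|f_{ih}-e_{ih}(y)|\le K$, and the truncation has no effect at the fixed point. The equation $A(v)=-E(\beta,\x)$ thus reads
\[
F_h(\beta,\x)=A_h(\tau(v)v)-A_h(v)\qquad\text{for all }h.
\]
Since $v>0$, all three right-hand sides have the sign of $\tau(v)-1$. A group $h$ maximizing $\beta_h\ell_h$ has $F_h\le0$. Therefore $\tau(v)\le1$, and $f_{ih}(\beta,\x)\le0$ for all $i\neq h$.

\paragraph{Step 4: Conclusion.} Round $\x$ to an allocation $X$ satisfying \eqref{eq:round}. Then $\beta$ supports $X$. By \cref{lem:lip}(i) with $\delta=0$,
\[
\|y(X)-\hat v\|\le2\rho/w+\|\tau(v)v-\tau(v^*)v^*\|\le2\rho/w+(1+\rho/w)K/\kappa=O(Q).
\]
Let $\z$ be the refinement of $X$, and take $a\in N_i$ and $b\in N_h$. By \eqref{eq:round}, $d_i^-(\z_a)/w_a\le\ell_i$ and $d_h(\z_b)/w_b\ge\ell_h$. It remains to show that $d_i(\z_b)/w_b\ge\ell_i$. This is immediate if $h=i$. Otherwise $f_{ih}\le0$, which leaves two cases.
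\begin{itemize}[leftmargin=*]
\item Suppose $\beta_i\ell_i\le\beta_h\ell_h$. Since $\beta$ supports $X$, we have $\beta_id_i(\z_b)\ge\beta_hd_h(\z_b)\ge\beta_hw_b\ell_h\ge\beta_iw_b\ell_i$.
\item Suppose $e_{ih}(y)\le-K$. Then
\[
\frac{d_i(\z_b)}{w_b}\ge\frac{d_i(\x_h)}{W_h}-\frac{2\rho}{w}-\Gamma\ge y_i+K-\frac{2\rho}{w}-\Gamma\ge\ell_i .
\]
The first inequality uses \eqref{eq:gamma} and the fact that at most two chores were rounded. The second uses \cref{lem:sandwich}(i). The third uses \eqref{eq:level} and $K\ge\Gamma+5\rho/w$.
\end{itemize}
Thus $\z$ is wEF1.
\end{proof}

\section{Linear Recourse for Four Agents and Two Chore Types}\label{sec:four}
Consider four agents with equal weights and two chore types, $A$ and $B$, with these disutilities.
\begin{center}
\begin{tabular}{|c||c|c|c|c|}\hline
Agent & 1 & 2 & 3 & 4\\\hline
$A$ & 1 & 1 & 4 & 5\\\hline
$B$ & 5 & 4 & 1 & 1\\\hline
\end{tabular}
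\end{center}

\begin{theorem}\label{thm:four}
Let $\eta\ge0$ and let $L>408+51\eta$ be an integer. For $s=0,\dots,16L$, let $\z^s$ be a PO allocation of $s$ chores of type $A$ and $L$ chores of type $B$, such that $d_a(\z^s_a)\le d_a(\z^s_b)+\eta$ for all agents $a,b$. Then for some $s$ the distance between $\z^s$ and $\z^{s+1}$ exceeds $\eta$.
\end{theorem}

In an EF1 allocation the envy is at most $5$. Taking $\eta=(L-409)/51$ for large $L$, and noting that $m\le17L$, we see that maintaining EF1 and PO requires recourse $\Omega(m)$ at some insertion.

\begin{proof}
Write $A_a,B_a$ for the numbers of chores of each type held by agent $a$. We first observe that PO implies
\begin{equation}\label{eq:order}
B_a\le3\quad\text{or}\quad A_b\le3\qquad\text{whenever }a<b.
\end{equation}
Otherwise one of the following exchanges is a Pareto improvement. If $a=1$, she gives $b$ one $B$-chore for four $A$-chores. If $a=2$, she gives one $B$-chore for one $A$-chore. If $a=3$, she gives four $B$-chores for one $A$-chore.

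Suppose that all consecutive distances are at most $\eta$. We show that $B_1\ge4$ and $A_4\ge4$ at time $s=L$, contradicting \eqref{eq:order}.

\emph{Agent 1.} At time $0$ we have $B_1\ge4$. Otherwise some agent holds at least $(L-3)/3$ chores and envies agent 1 by at least $L/3-4>\eta$. Suppose that $B_1\le3$ at some time $s\le L$, and take the first such time. At time $s-1$, \eqref{eq:order} gives $A_2,A_3,A_4\le3$. So $A_2\le9+\eta$ at time $s$. Comparing agent $b\in\{3,4\}$ with agent 2 at time $s$ gives
\[
B_b\le d_b(\z^s_2)+\eta\le B_2+5(9+\eta)+\eta .
\]
As $B_2+B_3+B_4\ge L-3$, we get $B_2\ge L/3-31-4\eta$. Comparing agent 2 with agent 1 gives $4B_2\le s+12+\eta\le L+12+\eta$. Together these imply $L\le408+51\eta$, a contradiction.

\emph{Agent 4.} At time $16L$ we have $A_4\ge4$. Otherwise some agent holds at least $(16L-3)/3$ chores of type $A$ and envies agent 4 by at least $16L/3-4-5L>\eta$. Suppose that $A_4\le3$ at some time $s\ge L$, and take the last such time. At time $s+1$, \eqref{eq:order} gives $B_1,B_2,B_3\le3$. So $B_3\le9+\eta$ at time $s$. Comparing agent $a\in\{1,2\}$ with agent 3 gives $A_a\le A_3+5(9+\eta)+\eta$. As $A_1+A_2+A_3\ge L-3$, we get $A_3\ge L/3-31-4\eta$. Comparing agent 3 with agent 4 gives $4A_3\le L+12+\eta$, which is the same contradiction.
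\end{proof}

\section{Discussion}
For bounded positive integer disutilities, a wEF1 and fPO allocation of chores can be maintained with recourse independent of $m$ for three types of agents, and in general it cannot for four. Continuity for divisible chores with positive disutilities has the same threshold. What distinguishes three types is that the complement of one type is a two-type problem, and the three resulting conditions form an odd cycle.

Two questions remain. First, when a group has several agents, our bound grows with the number $q$ of chore types, because every member's bundle must be representative of the group's bundle for all three disutility functions. We do not know whether this dependence is necessary for real disutilities in $[1,\rho]$. Second, \cref{thm:four} forces one expensive update in a sequence of $\Theta(m)$ updates. It does not rule out small amortized recourse for four or more types.

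\appendix
\section{Examples}

The model of \cite{BMSYa} admits zero disutilities. On that larger domain, their impossibility extends to three agents.

\begin{example}\label{ex:zero}
If zero disutilities are admitted, no efficient and envy-free rule for three agents and two divisible chores has a continuous disutility profile.
\end{example}
Take equal weights and one unit each of chores $A$ and $B$. The disutilities for $(A,B)$ are $(r,1)$, $(3,1)$ and $(4,1)$, where $r\in[0,1]$. Let $A_a,B_a$ be the shares of agent $a$ in an efficient envy-free allocation, and let $u=4A_3+B_3$ be the disutility of agent 3. By efficiency, $A_3>0$ implies $B_3=1$. So $u>1$ exactly when $A_3>0$, and $u=1$ exactly when $A_3=0$ and $B_3=1$.

For $r>0$ we cannot have $u=1$: agents 1 and 2 would split $A$ equally, and agent 2 would envy agent 3. For $r=1$ we have $u>1$. Indeed, suppose $A_3=0$. Since 1 does not envy 2 and 2 does not envy 3, we get $1\le2A_2+B_2\le3A_2+B_2\le B_3\le1$. This forces $A_2=0$ and $B_2=B_3=1$, which is impossible.

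A continuous rule therefore has $u>1$ for all $r\in(0,1]$, and $u\ge1$ at $r=0$. But at $r=0$ efficiency gives all of $A$ to agent 1. Then $B_3=1$, and agent 3 envies the empty bundle of agent 2.

\begin{example}\label{ex:rho}
For three agents with equal weights, maintaining EF1 and fPO can require recourse $\Omega(\rho)$.
\end{example}
Start with $L\geq1$ small chores of disutility $1$ for everyone. By EF1, agent 1 holds at least $\lfloor L/3\rfloor$ of them. Now insert two large chores, each of disutility $L$ for agent 1 and $\rho=L+1$ for the others. If agent 1 still holds a small chore, then fPO forces her to hold both large chores. Her disutility after removing one chore is then at least $L+1$, while every other bundle costs her at most $L$, violating EF1. So she loses all her small chores, and one of the two insertions has recourse at least $\lfloor L/3\rfloor/2$.

\end{document}
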